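\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{ass}{Assumption}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\begin{center}
{\Large\textbf{\textsf{A Short Consistency Proof for\\[1mm] Online Asynchronous Distributed Regression}}}
\medskip

Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Biau and Zenine proposed a regression procedure in which several processors update recursive kernel estimates and average them with delays. We give a short proof of its consistency, based on one expansion of a square and a maximum principle for the mean squared errors. The original consistency theorem is false as printed, even for a single processor, as two counterexamples show. We prove it under an additional condition that is necessary and sufficient. No addition is needed for radially nonincreasing kernels, such as the naive and Gaussian ones, or for almost everywhere continuous regression functions. The bandwidths need only satisfy $h_t\to0$ and $th_t^d\to\infty$.
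\end{abstract}

\section{Introduction}

When data arrive in streams at several machines, it is natural to let each machine learn on its own and occasionally average its result with those of the others. The analysis of such a scheme has to account for:
\begin{enumerate}[$(i)$]
\item The noise and the bias of each local update;
\item Links that change over time and messages that arrive late;
\item Machines that compute at different moments and with different rates.
\end{enumerate}

\citet{BiZe14} studied this problem in nonparametric regression. Let $(\bX,Y)$ be a random pair, where $\bX\in(\R^d,\|\cdot\|)$ has distribution $\mu$ and $Y\in\R$ is bounded, and let $r(\bx)=\E[Y|\bX=\bx]$. Each of $M$ processors holds an estimate $r^i_t$ of $r$. It updates this estimate either by a stochastic approximation step, as in \citet{Re77}, or by averaging. The main result of \citet[Theorem 3.1]{BiZe14} asserts that, for a large class of kernels,
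\begin{equation}
\label{goal}
\lim_{t\to\infty}\E\int_{\R^d}\left|r^i_t(\bx)-r(\bx)\right|^2\mu(\dd\bx)=0,\qquad i=1,\hdots,M.
\end{equation}
Their argument, the only one we know of, rests on the impulse-response estimates of \citet{TsBeAt86}, the agreement theorem of \citet{BlHeOlTs05}, and the consistency theorem of \citet{St77}. It compares $r_t^i$ with an agreement sequence, compares that sequence with a second auxiliary estimate, and checks Stone's three conditions for the latter.
\medskip

The proof given here uses none of these three results and no auxiliary network process. Fix $\bx$ and consider the $M$ mean squared errors at $\bx$. Averaging cannot increase the largest recent error. A computation step removes a fraction of order at least $1/t$ from the excess of one error over a level set by the bias. Within a bounded time, a fixed share of this gain reaches every processor. Since $\sum 1/t=\infty$, the excess disappears.
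\medskip

The statement itself needs a correction. \emph{In its printed generality the theorem is false, so we do not prove it in that form.} Its hypotheses allow a kernel to ignore, at every point of a set of positive measure, all the observations that fall in this set. We prove that, under those hypotheses, (\ref{goal}) holds for all bounded responses if and only if an asymptotic form of Stone's first condition is satisfied. We also prove the printed assertion in three explicit settings, one of which contains both kernels displayed by Biau and Zenine. Throughout, their bandwidth conditions are relaxed. We have not found the counterexamples or the corrected statement in the literature.
\medskip

The ingredients have well-known sources. The one-step expansion of the mean squared error goes back to \citet{RoMo51}. Following an extreme value over a window of delays, and propagating a gap along the graph, is the classical method for agreement algorithms \citep{BeTs97,BlHeOlTs05}. Our Lemma \ref{network} applies it to an averaging inequality, in the sense of \citet{PrCaCa20}, with a vanishing contraction; see also \citet{JoIuAm17} for convexity bounds on delayed squared errors in optimization. The bias is treated by the level-set argument of \citet{GrKrPa84}, and the passage from continuous to general regression functions is that of \citet{St77}. The simplification comes from applying the agreement method to the errors rather than to the estimates.
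\medskip

Section 2 recalls the procedure and Section 3 states the results. Section 4 contains the counterexamples. The consistency proof is in Section 5, which can be read without Section 4.

\section{The distributed regression model}

Processor $i\in\{1,\hdots,M\}$ observes pairs $(\bX^i_t,Y^i_t)$, $t\geq1$. Each pair is distributed as $(\bX,Y)$ and is independent of the observations made in the network before time $t$. The following objects are deterministic: measurable kernels $K_t:\R^d\times\R^d\to[0,\infty)$, rates $\varepsilon^i_t>0$, weights $a^{ij}_t\geq0$, message dates $\tau^{ij}_t\in\{1,\hdots,t\}$, and the set $T^i$ of times at which processor $i$ computes. Starting from $r^i_1(\bx)=Y^i_1$, the estimates evolve by
\begin{equation}
\label{model}
r^i_{t+1}(\bx)=
\begin{cases}
r^i_t(\bx)+\varepsilon^i_{t+1}K_{t+1}(\bx,\bX^i_{t+1})\left(Y^i_{t+1}-r^i_t(\bx)\right)&\text{if }t\in T^i,\\[1mm]
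\sum_{j=1}^Ma^{ij}_t\,r^j(\bx,\tau^{ij}_t)&\text{otherwise}.
\end{cases}
\end{equation}
Here $r^j(\bx,\tau)$ means $r^j_\tau(\bx)$, and other delayed quantities are written in the same way.
\medskip

For a bounded measurable function $f$, we denote by $r^i_t[f]$ the output of (\ref{model}) when every response $Y^j_s$ is replaced by $f(\bX^j_s)$. The mass of the kernel and its bias are
$$p_t(\bx)=\int K_t(\bx,\bz)\mu(\dd\bz),\qquad
b_t(\bx)=\frac{1}{p_t(\bx)}\int K_t(\bx,\bz)\left(r(\bz)-r(\bx)\right)\mu(\dd\bz),$$
with $0/0=0$.

\section{Assumptions and main results}

All six assumptions below are among the hypotheses of \citet{BiZe14}, and the first five keep their original numbers. Put $E_t=\{(i,j):a^{ij}_t>0\}$.

\begin{ass}[Weights]
For some $\alpha\in(0,1]$ and all $i,j,t$, one has $\sum_{k}a^{ik}_t=1$, $a^{ii}_t\geq\alpha$, and $a^{ij}_t\in\{0\}\cup[\alpha,1]$.
\end{ass}

\begin{ass}[Delays]
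For some integer $B_1\geq0$ and all $i,j,t$, one has $\tau^{ij}_t\geq t-B_1$ and $\tau^{ii}_t=t$. Moreover, $a^{ij}_t=\mathbf 1_{[i=j]}$ when $t\in T^i$.\footnote{The original Assumption 2(a) reads $\mathbf 1_{[i\neq j]}$. This is a misprint: it contradicts $a^{ii}_t\geq\alpha$, and the original proofs use (\ref{model}).}
\end{ass}

\begin{ass}[Connectivity]
For each $t$, the edges in $\bigcup_{s\geq t}E_s$ form a strongly connected graph on $\{1,\hdots,M\}$.
\end{ass}

\begin{ass}[Recurrent edges]
For some integer $B_2\geq0$, every edge lying in infinitely many $E_s$ lies in $E_t\cup\cdots\cup E_{t+B_2}$ for each $t$.
\end{ass}

\begin{ass}[Activity and rates]
Every $t\geq1$ belongs to some $T^i$. For some $C_1,C_2>0$ and all $i,t$, one has $C_1/t\leq\varepsilon^i_t\leq C_2/t$.
\end{ass}

\begin{ass}[Kernels]
There are positive numbers $h_t\to0$ and a nonincreasing function $L:[0,\infty)\to[0,\infty)$, with $u^dL(u)\to0$ as $u\to\infty$, such that, for all $i,\bx,\bz$ and $t\geq2$,
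$$K_t(\bx,\bz)\leq L_t(\bx,\bz):=\frac{1}{h_t^d}L\left(\frac{\|\bx-\bz\|}{h_t}\right)
\quad\text{and}\quad\varepsilon^i_tK_t(\bx,\bz)\leq1.$$
Moreover, $\liminf_{t\to\infty}p_t(\bx)>0$ for $\mu$-almost all $\bx$.
\end{ass}

The printed theorem asserts (\ref{goal}) for bounded $Y$ under Assumptions {\bf 1-6} and
\begin{equation}
\label{extra}
K_t\text{ is symmetric},\qquad(th_t^d)_{t\geq1}\text{ is nondecreasing},\qquad\sum_{t\geq1}\frac{1}{t^2h_t^{2d}}<\infty.
\end{equation}
Of (\ref{extra}) we retain only the consequence $th_t^d\to\infty$.

\begin{theo}
\label{main}
Let Assumptions {\bf 1-6} hold, let $th_t^d\to\infty$, and let $Y$ be bounded. Then any one of the following conditions implies (\ref{goal}):
\begin{enumerate}[{\bf (A)}]
\item Some version of $r$ is continuous at $\mu$-almost every point.
\item For some $c>0$, one has $K_t\geq cL_t$ for all $t\geq2$.
\item The measure $\mu$ has a density, and $\int_{\R^d}L(\|\bz\|)\,\dd\bz<\infty$.
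\item For some $c<\infty$, all $i$, and all bounded measurable $f\geq0$,
$$\limsup_{t\to\infty}\,\E\int r^i_t[f]\,\dd\mu\leq c\int f\,\dd\mu.$$
\end{enumerate}
Conversely, for a given procedure and a given $\mu$, if (\ref{goal}) holds for every bounded $Y$, then {\bf (D)} holds with $c=1$.
\end{theo}

By the last assertion, the theorem covers every network, kernel sequence and design $\mu$ for which the printed claim is true. Condition {\bf (D)} is a weak form of Stone's first condition, whose verification is the faulty step in the original argument (Remark \ref{gap}).
\medskip

Conditions {\bf (A)}-{\bf (C)} can be checked by inspection. In particular, if $h_t^dK_t(\bx,\bz)$ is a fixed nonincreasing function of $\|\bx-\bz\|/h_t$, then this function may be taken as $L$, and {\bf (B)} holds with $c=1$. Thus, for the naive kernel $L(u)=\mathbf 1_{[u\leq1]}$ and the Gaussian kernel $L(u)=e^{-u^2}$, we obtain the printed theorem with no further restriction on $(\bX,Y)$. Bandwidths $h_t=t^{-\beta}$ are allowed for $0<\beta<1/d$, whereas (\ref{extra}) requires $\beta<1/(2d)$.
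\medskip

Theorem \ref{main} follows from a pointwise bound that needs none of {\bf (A)}-{\bf (D)}. It says that the only possible obstacle to consistency is the bias of the kernel, in which the network plays no part.

\begin{pro}
\label{pointwise}
Let Assumptions {\bf 1-6} hold, let $th_t^d\to\infty$, and let $Y$ be bounded. Then, for all $i$ and $\mu$-almost all $\bx$,
$$\limsup_{t\to\infty}\,\E\left|r^i_t(\bx)-r(\bx)\right|^2\leq\limsup_{t\to\infty}\,b_t(\bx)^2.$$
\end{pro}

\section{Two counterexamples}

Take $d=1$, $h_t=t^{-1/4}$, $\varepsilon^i_t=1/t$, and any network satisfying Assumptions {\bf 1-5}, for instance one processor that always computes. In both examples $K_t$ is symmetric, $K_t\leq L_t$, $L(0)=1$, and $uL(u)\to0$. Hence (\ref{extra}) holds and $\varepsilon^i_tK_t\leq t^{-3/4}\leq1$. The original conventions $K_1\equiv1$ and $h_1^d\leq L(0)$ can be kept. Of the printed hypotheses, only $\liminf_tp_t>0$ remains to be checked.
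\medskip

Each example has a Borel set $A$ such that $K_t=0$ on $A\times A$ for all $t\geq2$. Let $Y=\mathbf 1_A(X)$, so that $r=\mathbf 1_A$. For $x\in A$ we have $YK_t(x,X)=0$, so a computation step cannot increase the nonnegative number $r^i_t(x)$. By induction, $\E r^i_t(x)\leq\E Y=\mu(A)$. Jensen's inequality then gives, for all $i$ and $t$,
\begin{equation}
\label{lower}
\E\int|r^i_t-r|^2\,\dd\mu\geq\mu(A)\left(1-\mu(A)\right)^2.
\end{equation}

\subsection{A smooth kernel}

Let $\mu$ be the equal mixture of the point mass at $0$ and the uniform law on $[0,1]$. Let $A=\{0\}$ and
$$K_t(x,z)=\frac1{h_t}K\left(\frac{x-z}{h_t}\right),\qquad K(u)=u^2e^{-u^2},\qquad L(u)=e^{-u^2/2}.$$
Then $K(0)=0$, and $K(u)\leq L(|u|)$ because $u^2e^{-u^2/2}\leq2/e$. Every $x\in[0,1]$ is an endpoint of a subinterval of $[0,1]$ of length $1/2$. Since $h_t\leq1$, it follows that $p_t(x)\geq\frac12\int_0^{1/2}K(u)\,\dd u>0$. All the printed hypotheses hold, yet by (\ref{lower}) the error is always at least $1/8$.

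\subsection{A uniform design}

Requiring a density does not repair the statement. Let $\mu$ be uniform on $[0,1]$ and let $L(u)=e/((e+u)\ln(e+u))$. As $L$ is not integrable, there are integers $2<n_0<n_1<\cdots$ with $\int_1^{n_{k-1}/2}L(u)\,\dd u\geq2^{k+1}$ for all $k\geq1$. Let $G_k$ be the set of $z\in\R$ such that the fractional part of $n_kz$ is less than $2^{-k-1}$. Put
$$G=\bigcup_{k\geq1}G_k,\qquad A=\R\setminus G,\qquad K_t(x,z)=L_t(x,z)\mathbf 1_{[x\in G\text{ or }z\in G]}.$$

For large $t$, choose $k\geq1$ with $n_{k-1}<1/h_t\leq n_k$, and set $\theta=1/(n_kh_t)\leq1$ and $m=\lfloor n_k/2\rfloor$. Starting from any $x\in[0,1]$, one can lay $m$ consecutive intervals of length $1/n_k$ inside $[0,1]$. The $\ell$-th of them meets $G_k$ in a set of measure $2^{-k-1}/n_k$, on which $K_t(x,\cdot)\geq L(\ell\theta)/h_t$. Since $(m+1)\theta\geq n_{k-1}/2$,
$$p_t(x)\geq2^{-k-1}\sum_{\ell=1}^m\theta L(\ell\theta)\geq2^{-k-1}\int_\theta^{(m+1)\theta}L(u)\,\dd u\geq1.$$
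The printed hypotheses hold again. As $1/4\leq\mu(G)\leq1/2$, the error (\ref{lower}) is always at least $1/32$. Together, the two examples show that neither half of condition {\bf (C)} can be dropped.

\begin{rem}
\label{gap}
The error in \citet{BiZe14} lies in the proof of their Proposition 5.1, which they adapt from \citet[Theorem 25.1]{GyKoKr02}. Take $M=1$ and $m_t(\bx)=\E r^1_t[f](\bx)$. Symmetry of the kernel gives
$$\int m_{t+1}\,\dd\mu=\int m_t\,\dd\mu+\varepsilon^1_{t+1}\int(f-m_t)\,p_{t+1}\,\dd\mu.$$
The constant sequence $f$ satisfies the same relation, and it is inferred that $\int m_t\,\dd\mu=\int f\,\dd\mu$ for all $t$. But the relation is not a recursion for the numbers $\int m_t\,\dd\mu$. When $p_{t+1}$ is not constant, $\int(f-m_t)\,\dd\mu=0$ does not force the last integral to vanish.
\end{rem}

\section{Proof of Theorem \ref{main}}

\subsection{Preliminary results}

All that we need to know about the network is the following deterministic fact.

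\begin{lem}
\label{network}
Let Assumptions {\bf 1-5} hold and let $c>0$. Suppose that numbers $u^i_t\geq0$ satisfy, for all $i$ and all large $t$,
$$u^i_{t+1}\leq
\begin{cases}
(1-c/t)\,u^i_t&\text{if }t\in T^i,\\
\sum_{j}a^{ij}_tu^j(\tau^{ij}_t)&\text{otherwise}.
\end{cases}$$
Then $u^i_t\to0$ for all $i$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{network}]
By Assumption {\bf 2}, the second bound also holds when $t\in T^i$. Hence
$$U_t=\max\{u^j_s:1\leq j\leq M,\ t-B_1\leq s\leq t\}$$
is eventually nonincreasing. Fix a large $t>c$. The gaps $D^i_s=U_t-u^i_s$ are nonnegative for $s\geq t-B_1$, so Assumption {\bf 1} gives
\begin{equation}
\label{spread}
D^i_{s+1}\geq\sum_{\ell}a^{i\ell}_sD^\ell(\tau^{i\ell}_s)\geq\alpha D^j(\tau^{ij}_s)\qquad\text{for }s\geq t,\ (i,j)\in E_s.
\end{equation}

Call $i$ \emph{informed} at time $s>t$ if $D^i_s\geq\alpha^{s-t}cU_t/t$. Some processor computes at time $t$, and it is informed at time $t+1$ because its value is then at most $(1-c/t)U_t$. By (\ref{spread}) with $j=i$, an informed processor stays informed.
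\medskip

Put $B=B_1+B_2+1$. Suppose that $j$ is informed at time $s$ and that the edge $(i,j)$ occurs infinitely often. By Assumption {\bf 4}, it occurs at some time $s'\in[s+B_1,s+B-1]$, and then $s\leq\tau^{ij}_{s'}\leq s'$. By (\ref{spread}), $i$ is informed at time $s'+1$, hence at time $s+B$.
\medskip

The edges that occur infinitely often form a strongly connected graph, by Assumption {\bf 3}. So all processors are informed from time $t+1+(M-1)B$ onward. With $N=MB$, this includes the window $[t+N-B_1,t+N]$, and therefore
$$U_{t+N}\leq\left(1-\frac{c\alpha^N}{t}\right)U_t.$$
This holds for all large $t$. Since $\sum_n1/(t+nN)=\infty$, we get $U_t\to0$.
\end{proof}

From now on $|Y|\leq\gamma$. We may assume $|r|\leq\gamma$ everywhere, since truncation preserves continuity points. Because $0\leq\varepsilon^i_tK_t\leq1$, induction in (\ref{model}) shows that $r^i_t(\bx)$ is a convex combination of the $Y^j_s$, $s\leq t$, with weights depending only on $\bx$ and the $\bX^j_s$. In particular, $|r^i_t|\leq\gamma$.

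\begin{proof}[Proof of Proposition \ref{pointwise}]
Fix $\bx$ with $\liminf_tp_t(\bx)>0$, and let $v^i_t=\E|r^i_t(\bx)-r(\bx)|^2$. If $t\notin T^i$, convexity gives
\begin{equation}
\label{average}
v^i_{t+1}\leq\sum_ja^{ij}_tv^j(\tau^{ij}_t).
\end{equation}

If $t\in T^i$, write
$$e=r^i_t(\bx)-r(\bx),\qquad\xi=Y^i_{t+1}-r(\bx),\qquad w=\varepsilon^i_{t+1}K_{t+1}(\bx,\bX^i_{t+1}).$$
The new error is $e+w(\xi-e)$, and $(w,\xi)$ is independent of $e$. With $q=\varepsilon^i_{t+1}p_{t+1}(\bx)$ and $b=b_{t+1}(\bx)$, we have $\E w=q$ and $\E[w\xi]=qb$. Also $|\xi-e|\leq2\gamma$ and $w\leq\kappa_{t+1}$, where $\kappa_t=C_2L(0)/(th_t^d)\to0$. Expanding the square and using $2e(b-e)\leq b^2-e^2$, we obtain
\begin{align}
v^i_{t+1}&\leq v^i_t+2q\,\E[e(b-e)]+4\gamma^2\kappa_{t+1}q\nonumber\\
&\leq(1-q)v^i_t+q\left(b^2+4\gamma^2\kappa_{t+1}\right).\label{compute}
\end{align}

Let $\delta>\limsup_tb_t(\bx)^2$. For all large $t$, we have $b^2+4\gamma^2\kappa_{t+1}\leq\delta$ and $c/t\leq q\leq1$, where $c>0$ does not depend on $i$ or $t$. Subtracting $\delta$ from both sides of (\ref{average}) and (\ref{compute}) shows that $u^i_t=\max(v^i_t-\delta,0)$ satisfies the hypothesis of Lemma \ref{network}. Thus $\limsup_tv^i_t\leq\delta$.
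\end{proof}

\subsection{Proof of Theorem \ref{main}}

By Proposition \ref{pointwise} and dominated convergence, (\ref{goal}) holds whenever $b_t\to0$ $\mu$-almost everywhere. We consider only points $\bx$ with $\liminf_tp_t(\bx)>0$, and we note that Assumption {\bf 6} implies
\begin{equation}
\label{tail}
h_t^{-d}L(a/h_t)\to0\qquad\text{for every }a>0.
\end{equation}

\paragraph{Condition (A).}
Let $r$ be continuous at $\bx$ and let $\eta>0$. Choose $a>0$ such that $|r(\bz)-r(\bx)|\leq\eta$ for $\|\bz-\bx\|\leq a$. Then
$$|b_t(\bx)|\leq\eta+\frac{2\gamma\,h_t^{-d}L(a/h_t)}{p_t(\bx)}=\eta+o(1).$$
Hence $b_t(\bx)\to0$.

\paragraph{Condition (D) and the converse.}
Let $g$ be bounded and continuous. Run the procedure with the bounded responses $Y^j_s-r(\bX^j_s)+g(\bX^j_s)$, whose regression function is $g$, and call the output $\tilde r^i_t$. By case {\bf (A)}, $\|\tilde r^i_t-g\|_2\to0$, where $\|\cdot\|_2$ is the norm of $L^2(\mathbb P\otimes\mu)$. By linearity and Jensen's inequality,
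$$(r^i_t-\tilde r^i_t)^2=\left(r^i_t[r-g]\right)^2\leq r^i_t\left[(r-g)^2\right].$$
So {\bf (D)} and the triangle inequality give
$$\limsup_{t\to\infty}\|r^i_t-r\|_2\leq(\sqrt c+1)\|r-g\|_2.$$
Bounded continuous functions are dense in $L^2(\mu)$, and (\ref{goal}) follows. Conversely, (\ref{goal}) for $Y=f(\bX)$ yields $\E\int r^i_t[f]\,\dd\mu\to\int f\,\dd\mu$, which is {\bf (D)} with $c=1$.

\paragraph{Conditions (B) and (C).}
Let $S_{\bx,\rho}$ be the closed ball with center $\bx$ and radius $\rho$. We use the Lebesgue--Besicovitch differentiation theorem \citep[Sections 2.8 and 2.9]{Fe69}: if $\nu$ is a locally finite Borel measure on $(\R^d,\|\cdot\|)$ and $f$ is $\nu$-integrable, then, for $\nu$-almost all $\bx$,
\begin{equation}
\label{lebesgue}
\int_{S_{\bx,\rho}}|f(\bz)-f(\bx)|\,\nu(\dd\bz)=o\left(\nu(S_{\bx,\rho})\right)\qquad\text{as }\rho\to0.
\end{equation}
Put $P_t(\bx)=\int L_t(\bx,\bz)\mu(\dd\bz)$. Let $\bx$ satisfy (\ref{lebesgue}) for $f=r$ and $\nu=\mu$, and let $\eta>0$. Lemma \ref{technical} below, with $\nu_1=|r-r(\bx)|\,\mu$ and $\nu_2=\eta\mu$, gives
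$$p_t(\bx)|b_t(\bx)|\leq\int L_t(\bx,\bz)|r(\bz)-r(\bx)|\,\mu(\dd\bz)\leq\eta P_t(\bx)+o(1).$$
Thus $b_t(\bx)\to0$ as soon as $\limsup_tP_t(\bx)/p_t(\bx)<\infty$.
\medskip

Under {\bf (B)}, this ratio is at most $1/c$. Under {\bf (C)}, let $\varphi$ be the density of $\mu$ with respect to Lebesgue measure $\lambda$. By (\ref{lebesgue}) for $f=\varphi$ and $\nu=\lambda$, Lemma \ref{technical} applies at $\mu$-almost every $\bx$ with $\nu_1=\mu$ and $\nu_2=(\varphi(\bx)+1)\lambda$. It yields
$$P_t(\bx)\leq(\varphi(\bx)+1)\int_{\R^d}L(\|\bz\|)\,\dd\bz+o(1),$$
and the ratio is again bounded for large $t$. \qed

\begin{lem}[From balls to kernels]
\label{technical}
Let $\nu_1$ be a finite and $\nu_2$ a locally finite Borel measure. Suppose that, for some $a>0$, one has $\nu_1(S_{\bx,\rho})\leq\nu_2(S_{\bx,\rho})$ whenever $0<\rho\leq a$. Then, as $t\to\infty$,
$$\int L_t(\bx,\bz)\,\nu_1(\dd\bz)\leq\int L_t(\bx,\bz)\,\nu_2(\dd\bz)+o(1).$$
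\end{lem}

\begin{proof}[Proof of Lemma \ref{technical}]
Put $y_t=h_t^{-d}L(a/h_t)$ and $V_y=\{\bz:L_t(\bx,\bz)>y\}$. For $y\geq y_t$, the set $V_y$ is an open or closed ball with center $\bx$ and radius in $[0,a]$. Taking monotone limits of closed balls where necessary, we get $\nu_1(V_y)\leq\nu_2(V_y)$. Therefore
$$\int L_t(\bx,\bz)\,\nu_1(\dd\bz)=\int_0^\infty\nu_1(V_y)\,\dd y\leq y_t\,\nu_1(\R^d)+\int L_t(\bx,\bz)\,\nu_2(\dd\bz),$$
and $y_t\to0$ by (\ref{tail}).
\end{proof}

\end{document}
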